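# SqrtRC: Tackling Moving Label Marginals in Robust Clustering by Geometric Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

RobustCluster, the centralized core of the FedRC algorithm of Guo, Tang and Lin, divides the likelihood of each cluster by that cluster's label marginal. Its $O(1/T)$ convergence theorem assumes smooth losses with bounded gradients and treats the marginals as constants, although they are computed from assignments that change during training. We study the problem with moving marginals. We first show that the theorem does not extend to this setting: for every step size, there is a six-sample instance satisfying both assumptions on which RobustCluster cycles, with gradients bounded away from zero. We then propose SqrtRC, which replaces each marginal by the geometric mean of its old and refreshed values and updates the clustering weights by a gradient step. It has a single loop and the same cost per iteration. For $L$-smooth losses, with no bound on the gradients, its average squared gradient norm is at most $6L\Delta/T$, where $\Delta$ is an initial gap. This order is optimal. The marginals also become self-consistent at rate $O(1/T)$.

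## 1 Introduction

In Federated Learning (FL), clients train models together without pooling their data. When two clients attach different labels to the same input, no single classifier serves both, and clustered FL trains several. FedRC (Guo et al., 2024) aims to separate clients with such concept shifts while keeping together those that differ only in their label or feature distributions.

**Label marginals in robust clustering.** Its centralized version, RobustCluster, scores a sample $(\mathbf x,y)$ under cluster $k$ by $\mathcal P(y\mid\mathbf x;\theta_k)/C_{yk}$. Here $C_{yk}$ is the frequency of label $y$ among the data assigned to cluster $k$. For $L$-smooth losses whose mean squared gradient is at most $\sigma^2$, Theorem 4.3 of Guo et al. (2024) states that

$$
\frac1T\sum_{t<T}\|\nabla_\Theta\mathcal L(\Theta^t,\Omega^t)\|^2\le\Big(10L+\frac94\sigma^2\Big)\frac{\mathcal L^\star-\mathcal L^0}{T}
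\quad\text{for }\eta=\frac8{40L+9\sigma^2}, \tag{1}
$$

with the constant taken from their proof.

**New challenges posed by moving marginals.** The proof of (1) sums the increments of one fixed objective, so it needs $C$ to stay constant. This leaves two difficulties.

- If $C$ is frozen at its default initial value, it does not depend on $k$ and cancels from the assignments. The method is then a centralized gradient form of FedEM (Marfoq et al., 2021).
- If $C$ is recomputed, a refresh can undo the progress of the gradient step. We show that this can continue forever.

**Geometric averaging as a solution.** We move $\ln C$ halfway towards its refreshed value. The remaining damage is a cross term between consecutive gradients. This term telescopes, so no Lipschitz estimate for the assignments is needed.

**This paper makes three contributions.**

- We prove that no step size depending on $L$ and $\sigma$ guarantees convergence of RobustCluster with refreshed marginals (Theorem 3.2).
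- For SqrtRC, we bound the left side of (1) by $6L\Delta/T$, with moving marginals, step size $1/(3L)$ and no bounded gradient assumption. The weight residual and the inconsistency of the marginals are also $O(1/T)$ on average (Theorem 4.2).
- We obtain an $O(1/T)$ rate for the gradient of the objective with exactly self-consistent marginals. It holds under the assumptions of (1), and also for all nonnegative smooth losses.

## 2 Related Works

**EM and surrogate optimization.** EM is coordinate ascent on a free energy (Neal and Hinton, 1998), a view we use throughout. Rates are known for surrogate methods (Mairal, 2013), exponential-family EM (Kunstner et al., 2021) and federated variants (Marfoq et al., 2021; Dieuleveut et al., 2025). For *frozen* $C$, the standard surrogate argument already improves (1) to $2L(\mathcal L^\star-\mathcal L^0)/T$, and we do not claim that observation. It fails when $C$ moves. We know of no earlier rate for RobustCluster or a single-loop variant with moving marginals.

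**Minimax optimization.** Section 3 shows that self-consistent marginals lead to a max–min problem. The $O(1/T)$ rate of two-timescale gradient descent ascent (Lin et al., 2020) depends on joint smoothness and on the condition number of the inner problem. Neither is controlled here. The Hessian in $\Theta$ contains a covariance of loss gradients, and the curvature in $C$ degenerates as a cluster empties.

**Entropic scaling.** Our update of $C$ has the form of an unbalanced Sinkhorn step with exponent $1/2$ (Chizat et al., 2018). The use of data processing in (7) below follows mirror descent analyses of Sinkhorn's algorithm (Léger, 2021; Aubin-Frankowski et al., 2022). Sinkhorn EM (Mena et al., 2020) solves a transport problem in each E-step, whereas we take one scaling step.

**Potentials and cycles.** Potentials containing a squared gradient norm are familiar from convex optimization (Taylor and Bach, 2019; Diakonikolas and Wang, 2022). Disproving convergence by prescribing a cycle and interpolating a function through it is the approach of Goujaud et al. (2023).

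## 3 Revisiting RobustCluster: A Moving Marginals Perspective

**Algorithm and setting.** There are $K$ clusters, $M$ clients and $N$ samples. Client $i$ holds a fraction $w_i$ of the samples. Sample $n$ belongs to client $i(n)$, has label $y_n$, and has a continuously differentiable loss $f_n:\mathbb R^d\to\mathbb R$. Let $\mathcal Y$ be the set of labels that occur.

The variables are the models $\Theta=(\theta_k)_k$, the positive probability vectors $\Omega=(\omega_i)_i$, and a matrix $C\in\mathbb R^{\mathcal Y\times K}$. We call $C$ *admissible* if it is positive and its columns sum to at most one. The objective and the posterior assignments are

$$
\mathcal L(\Theta,\Omega;C)=\frac1N\sum_n\ln\sum_k\frac{\omega_{i(n)k}\,e^{-f_n(\theta_k)}}{C_{y_nk}},
\qquad
P(\Theta,\Omega;C)_{nk}\propto\frac{\omega_{i(n)k}\,e^{-f_n(\theta_k)}}{C_{y_nk}},
$$

where each row of $P$ sums to one. For a positive row-stochastic matrix $\Gamma=(\gamma_{nk})$, let $\bar\gamma_i$ be the mean of the rows of client $i$, and set

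$$
\widehat C(\Gamma)_{yk}=\frac{\sum_{n:y_n=y}\gamma_{nk}}{\sum_n\gamma_{nk}}.
$$

With $C$ computed from the latest assignments, RobustCluster is

$$
\Gamma^t=P(\Theta^t,\Omega^t;C^t),\qquad
\theta_k^{t+1}=\theta_k^t-\frac\eta N\sum_n\gamma^t_{nk}\nabla f_n(\theta_k^t), \tag{2}
$$

$$
\omega_i^{t+1}=\bar\gamma_i^t,\qquad C^{t+1}=\widehat C(\Gamma^t). \tag{3}
$$

The model update in (2) is a gradient ascent step on $\mathcal L(\cdot,\Omega^t;C^t)$. The *default initialization* comes from uniform assignments: $\omega^0_{ik}=1/K$, and $C^0_{yk}$ is the overall frequency of $y$.

**The self-consistent objective.** The marginals in the objective should be those of the assignments they induce. To measure this, write

$$
\langle\Gamma,X\rangle=\frac1N\sum_{n,k}\gamma_{nk}X_{nk},
$$

where a matrix indexed by labels is read at row $y_n$. Define

$$
D(\Gamma\|\Gamma')=\langle\Gamma,\ln\Gamma-\ln\Gamma'\rangle,
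\qquad
B(\Gamma;C)=\langle\Gamma,\ln\widehat C(\Gamma)-\ln C\rangle .
$$

**Lemma 3.1 (Self-consistent marginals).** *For each $(\Theta,\Omega)$ there is a unique positive pair $(\Gamma^*,C^*)$ with $\Gamma^*=P(\Theta,\Omega;C^*)$ and $C^*=\widehat C(\Gamma^*)$. The function*

$$
V(\Theta,\Omega):=\mathcal L(\Theta,\Omega;C^*)=\min_{C\text{ admissible}}\mathcal L(\Theta,\Omega;C)
$$

*is differentiable, with $\nabla_{\theta_k}V=-\frac1N\sum_n\gamma^*_{nk}\nabla f_n(\theta_k)$. For admissible $C$ and $\Gamma=P(\Theta,\Omega;C)$,*

$$
\mathcal L(\Theta,\Omega;C)-V(\Theta,\Omega)\le B(\Gamma;C),
\qquad
D(\Gamma\|\Gamma^*)+D(\Gamma^*\|\Gamma)\le B(\Gamma;C). \tag{4}
$$

The proof is in Appendix A. Thus $V$ is the objective of Guo et al. with their formula for $C$ enforced, and $B$ is a computable certificate of self-consistency.

**RobustCluster can fail at every step size.**

**Theorem 3.2 (Non-convergence of RobustCluster).** *There are absolute constants $c,c'>0$ such that the following holds for all $L,\sigma,\eta>0$. There is an instance with $M=1$, $K=d=2$ and $N=6$ whose losses are $C^\infty$ and $L$-smooth, with $0<f_n\le c'$ and $\|\nabla f_n\|\le\sigma$. For some $\Theta^0$, the iterates of (2)–(3) from the default initialization are periodic, and both*

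$$
\inf_t\|\nabla_\Theta\mathcal L(\Theta^t,\Omega^t;C^t)\|^2
\qquad\text{and}\qquad
\lim_{T\to\infty}\frac1T\sum_{t<T}\|\nabla_\Theta V(\Theta^t,\Omega^t)\|^2
$$

*are at least $c\min\{L,\sigma^2,1/\eta\}$.*

The proof is in Appendix D. The lower bound does not shrink as $\eta\to0$. Hence any extension of (1) to moving marginals must change the algorithm or add assumptions.

## 4 Our Approach: SqrtRC

### 4.1 Optimization Procedure of SqrtRC

SqrtRC starts from any $\Theta^0$, any positive $\Omega^0$ and any admissible $C^0$. It keeps (2) and replaces (3) by

$$
\omega_{ik}^{t+1}\propto\omega_{ik}^t\exp\big(2L\eta(\bar\gamma^t_{ik}-\omega^t_{ik})\big),
\qquad
C_{yk}^{t+1}=\sqrt{C_{yk}^t\,\widehat C(\Gamma^t)_{yk}}. \tag{5}
$$

The first update is a gradient step on the logits of $\omega_i$. The columns of $C^{t+1}$ are not renormalized. They remain admissible by the Cauchy–Schwarz inequality.

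**Remark 4.1 (Role of the two changes).** On the cycles of Theorem 3.2, $\bar\gamma^t=\omega^t=(\frac12,\frac12)$ at all times, so changing only the weight update leaves those cycles intact. The new weight update lets the proof treat $\Theta$ and $\Omega$ together.

### 4.2 Convergence of SqrtRC

**Assumption 1 (Smoothness).** Each $\nabla f_n$ is $L$-Lipschitz, and $V^\star:=\sup V<\infty$.

Finiteness of $V^\star$ follows from that of $\mathcal L^\star=\sup\mathcal L(\cdot,\cdot;C^0)$, since $V^\star\le\mathcal L^\star$. In particular, it holds whenever the losses are bounded below. Let $H_Y$ be the entropy of the overall label frequencies, and put

$$
\mathcal L^t=\mathcal L(\Theta^t,\Omega^t;C^t),\quad
R_t=B(\Gamma^t;C^t),\quad
\Delta=V^\star-\mathcal L^0+R_0,\quad
\ell=H_Y-\mathcal L^0+R_0 .
$$

We abbreviate $\nabla_\Theta\mathcal L(\Theta^t,\Omega^t;C^t)$ to $\nabla_\Theta\mathcal L^t$. Only part (iii) of the theorem uses the next assumption.

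**Assumption 2 (Bounded gradients or nonnegative losses).** One of the following holds:

- (a) $\frac1N\sum_n\|\nabla f_n(\theta)\|^2\le\sigma^2$ for all $\theta$. In this case set $\kappa=\sigma^2$.
- (b) All $f_n\ge0$. In this case set $\kappa=8L\ell$.

**Theorem 4.2 (Convergence rate of SqrtRC).** *Under Assumption 1, for $0<\eta\le1/(3L)$,*

$$
\text{(i)}\qquad\sum_{t=0}^\infty\Big(\|\nabla_\Theta\mathcal L^t\|^2+2L\sum_iw_i\|\bar\gamma_i^t-\omega_i^t\|^2\Big)\le\frac{2\Delta}\eta,
$$

$$
\text{(ii)}\qquad\sum_{t=0}^\infty R_t\le2R_0+\frac43\Delta .
$$

*If Assumption 2 also holds, then*

$$
\text{(iii)}\qquad\sum_{t=0}^\infty\|\nabla_\Theta V(\Theta^t,\Omega^t)\|^2\le\frac{3\Delta}\eta+\kappa(2\Delta+3R_0).
$$

*In particular, $\eta=1/(3L)$ gives $\frac1T\sum_{t<T}\|\nabla_\Theta\mathcal L^t\|^2\le6L\Delta/T$.*

The proof is in Appendix B. Since the series converge, all these residuals tend to zero along the whole sequence.

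**Remark 4.3 (Comparison with (1)).** We always have $\Delta\le\mathcal L^\star-\mathcal L^0+R_0$. If $C^0$ is self-consistent, then $R_0=0$. With $\eta=1/(3L)$, the factor $10L+\frac94\sigma^2$ of (1) then becomes $6L$ for the same gradient. Under Assumption 2(a), it becomes $9L+2\sigma^2$ for the gradient of $V$.

At the default initialization, $R_0$ is the mutual information between label and cluster, so $R_0\le\ln K$. For nonnegative losses, $V^\star\le H_Y$, and Jensen's inequality gives

$$
\Delta\le\ell\le\frac1{NK}\sum_{n,k}f_n(\theta_k^0)+\ln K .
$$

**Remark 4.4 (Optimality).** For $K=N=1$ and $C=1$, the objective is $-f_1$. Carmon et al. (2020, Theorem 2 with $p=1$) prove that, in sufficiently high dimension, every randomized algorithm needs $\Omega(L\Delta\varepsilon^{-2})$ derivative queries to reach gradient norm $\varepsilon$ on some $L$-smooth function with initial gap at most $\Delta$. The order $L\Delta/T$ is therefore optimal.

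### 4.3 Adapting SqrtRC into FL

One iteration takes one communication round.

1. The server broadcasts $\Theta^t$ and $C^t$.
2. Each client computes its rows of $\Gamma^t$ and updates its own $\omega_i$.
3. Each client returns a model update and its $K|\mathcal Y|$ soft label counts.
4. The server aggregates these to obtain $\Theta^{t+1}$ and $C^{t+1}$.

With exact gradients, Theorem 4.2 applies with no assumption on client dissimilarity. With mini-batches, local steps or compression, write the aggregated update as $\Theta^{t+1}=\Theta^t+\eta(\nabla_\Theta\mathcal L^t+\xi_t)$.

**Theorem 4.5 (Inexact model updates).** *Let Assumption 1 hold and $0<\eta\le1/(3L)$. For arbitrary errors, with $\Xi_T=\sum_{t<T}\|\xi_t\|^2$,*

$$
\sum_{t<T}\|\nabla_\Theta\mathcal L^t\|^2\le\frac{2\Delta}\eta+2\Xi_T,
\qquad
\sum_{t<T}R_t\le2R_0+\frac83\Delta+5\eta\,\Xi_T .
$$

The proof is in Appendix C. The bounds hold on every sample path, so the errors may be biased.

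## 5 Conclusion, Limitations, and Future Works

Refreshing the label marginals can make RobustCluster cycle at any step size. SqrtRC attains the optimal order of convergence while the marginals move, and it needs no gradient bound.

Our guarantees concern stationarity and self-consistency, and they do not assert recovery of the true concepts. The counterexample is a worst-case construction with a chosen starting point, and we report no experiments. The federated result assumes full participation and exact assignments. It remains open whether Theorem 4.2 holds with the original weight update $\omega_i^{t+1}=\bar\gamma_i^t$, and whether the constant $6$ can be lowered to the value $2$ available for frozen marginals.

## Appendix A. Proof of Lemma 3.1

Write $\omega_i=\operatorname{softmax}(z_i)$, $x=(\Theta,z)$ and $E_{nk}(x)=f_n(\theta_k)-\ln\omega_{i(n)k}$.

A row-stochastic $\Gamma$ defines the joint law $\gamma_{nk}/N$ of a sample and a cluster. Under this law, $H(\Gamma)=-\langle\Gamma,\ln\widehat C(\Gamma)\rangle$ is the conditional entropy of the label given the cluster. It is continuous and concave on the set of all row-stochastic matrices, and $0\le H\le H_Y$. Define

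$$
F(x,\Gamma)=H(\Gamma)-\langle\Gamma,E(x)+\ln\Gamma\rangle .
$$

Expanding $\ln P(x;C)$ gives, for every $\Gamma$,

$$
\begin{aligned}
\mathcal L(x;C)&=-\langle\Gamma,E(x)+\ln C+\ln\Gamma\rangle+D(\Gamma\|P(x;C))\\
&=F(x,\Gamma)+B(\Gamma;C)+D(\Gamma\|P(x;C)).
\end{aligned}\tag{6}
$$

For admissible $C$ and positive row-stochastic $\Gamma'$,

$$
B(\Gamma;C)\ge0,\qquad B(\Gamma;\widehat C(\Gamma'))\le D(\Gamma\|\Gamma'). \tag{7}
$$

The first inequality is Gibbs' inequality in each column. For the second, the chain rule bounds $B(\Gamma;\widehat C(\Gamma'))$ by the KL divergence between the two joint laws of label and cluster. Data processing under $(n,k)\mapsto(y_n,k)$ bounds that divergence by $D(\Gamma\|\Gamma')$.

**Existence.** Let $\Gamma^*$ maximize $F(x,\cdot)$. Mixing it with the uniform matrix with weight $\lambda$ lowers the concave part $H-\langle\cdot,E\rangle$ by at most $O(\lambda)$. If $\Gamma^*$ had a zero entry, the remaining entropy term would rise by order $\lambda\ln(1/\lambda)$, contradicting maximality. Hence $\Gamma^*>0$.

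Put $C^*=\widehat C(\Gamma^*)$ and $P^*=P(x;C^*)$. By (6) and (7),

$$
F(x,\Gamma)\ge\mathcal L(x;C^*)-D(\Gamma\|\Gamma^*)-D(\Gamma\|P^*),
$$

with equality at $\Gamma^*$. So $\Gamma^*$ also maximizes the right side. The unique maximizer of that side has rows proportional to $\sqrt{\gamma^*_{nk}P^*_{nk}}$, which forces $\Gamma^*=P^*$.

**Uniqueness and (4).** By (6), any self-consistent pair satisfies $F(x,\Gamma^*)=\mathcal L(x;C^*)$, while $F(x,\Gamma)\le\mathcal L(x;C)$ for all $\Gamma$ and all admissible $C$. Thus $V=\max_\Gamma F=\min_C\mathcal L$. Applying (6) to $(\Gamma,C^*)$ and to $(\Gamma^*,C)$ yields

$$
V-F(x,\Gamma)\ge D(\Gamma\|\Gamma^*),\qquad
\mathcal L(x;C)-V\ge D(\Gamma^*\|P(x;C)).
$$

The first inequality proves uniqueness. For $\Gamma=P(x;C)$, the two left sides sum to $B(\Gamma;C)$, which proves (4).

**Differentiability.** The function $F(x,\cdot)$ has a unique maximizer on a compact set, and $F$ and $\nabla_xF$ are jointly continuous. Danskin's theorem gives $\nabla V(x)=\nabla_xF(x,\Gamma^*)$. ∎

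## Appendix B. Proof of Theorem 4.2

Let $Q_t(x)=\langle\Gamma^t,E(x)\rangle$ and $F_t=F(x^t,\Gamma^t)$. By (6), $F_t=\mathcal L^t-R_t$, so $\Delta=V^\star-F_0$. We measure the progress of one step under the old and the new assignments by

$$
a_t=Q_t(x^t)-Q_t(x^{t+1}),\qquad b_t=Q_{t+1}(x^t)-Q_{t+1}(x^{t+1}).
$$

**Lemma B.1.** *Let $(x^t)$ be any sequence, let $\Gamma^t=P(x^t;C^t)$, and let $C^t$ follow (5). Then*

$$
F_{t+1}-F_t\ge2a_t-b_t,\qquad R_{t+1}\le\tfrac12R_t+b_t-a_t .
$$

*Proof.* Put $\widehat C^t=\widehat C(\Gamma^t)$. The geometric mean gives two expressions for the same increment:

$$
W:=\ln C^{t+1}-\ln C^t=\tfrac12(\ln\widehat C^t-\ln C^t)=\ln\widehat C^t-\ln C^{t+1}.
$$

Consequently,

$$
\langle\Gamma^t,W\rangle=\tfrac12R_t,\qquad
\langle\Gamma^{t+1},W\rangle=R_{t+1}-B(\Gamma^{t+1};\widehat C^t).
$$

Apply the first line of (6) to both $\mathcal L^t$ and $\mathcal L^{t+1}$ with $\Gamma=\Gamma^t$:

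$$
\mathcal L^{t+1}-\mathcal L^t=a_t-\tfrac12R_t+D(\Gamma^t\|\Gamma^{t+1})\ge a_t-\tfrac12R_t. \tag{8}
$$

Do the same with $\Gamma=\Gamma^{t+1}$, and use (7):

$$
\mathcal L^{t+1}-\mathcal L^t=b_t-R_{t+1}+B(\Gamma^{t+1};\widehat C^t)-D(\Gamma^{t+1}\|\Gamma^t)\le b_t-R_{t+1}. \tag{9}
$$

Twice (8) minus (9) is the first claim. Chaining (8) and (9) gives the second. ∎

Equip the variables $x$ with the inner product $(\cdot,\cdot)$ whose norm is

$$
\|x\|^2=\|\Theta\|^2+\frac1{2L}\sum_iw_i\|z_i\|^2 .
$$

The Hessian of log-sum-exp is at most $\frac12I$, and $\frac1N\sum_n\gamma^t_{nk}\le1$. Therefore, with gradients taken in this inner product,

$$
Q_t(x+\delta)\le Q_t(x)+(\nabla Q_t(x),\delta)+\tfrac L2\|\delta\|^2. \tag{10}
$$

Let $g_t=-\nabla Q_t(x^t)$. Its components are $\nabla_\Theta\mathcal L^t$ and $2L(\bar\gamma^t_i-\omega^t_i)$. Hence $\|g_t\|^2$ is the summand in (i), and SqrtRC is $x^{t+1}=x^t+\eta g_t$. The next lemma allows errors, for use in Appendix C.

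**Lemma B.2.** *Let $x^{t+1}=x^t+\eta(g_t+\xi_t)$ with $\eta\le1/(3L)$, and put $\Psi_t=F_t+\frac\eta2\|g_t\|^2$. Then*

$$
b_t-a_t\le\tfrac\eta2\big(\|g_{t+1}\|^2-\|g_t\|^2+\|\xi_t\|^2\big)+L\eta^2\|g_t+\xi_t\|^2, \tag{11}
$$

$$
\Psi_{t+1}-\Psi_t\ge\tfrac\eta2\|g_t\|^2-\eta\|\xi_t\|^2,\qquad\Psi_t\le V^\star. \tag{12}
$$

*Proof.* Let $\delta=x^{t+1}-x^t$. Apply (10) to $Q_t$ at $x^t$ and to $Q_{t+1}$ at $x^{t+1}$:

$$
a_t\ge(g_t,\delta)-\tfrac L2\|\delta\|^2,\qquad b_t\le(g_{t+1},\delta)+\tfrac L2\|\delta\|^2 .
$$

Inequality (11) now follows from the identity

$$
2(g_{t+1}-g_t,\,g_t+\xi_t)=\|g_{t+1}\|^2-\|g_t\|^2+\|\xi_t\|^2-\|g_{t+1}-g_t-\xi_t\|^2 .
$$

The lower bound on $a_t$ can be written as

$$
a_t\ge\tfrac\eta2\big(\|g_t\|^2-\|\xi_t\|^2\big)+\tfrac\eta2(1-L\eta)\|g_t+\xi_t\|^2 .
$$

By Lemma B.1, $F_{t+1}-F_t\ge a_t-(b_t-a_t)$. Substituting both bounds gives

$$
\Psi_{t+1}-\Psi_t\ge\tfrac\eta2\|g_t\|^2-\eta\|\xi_t\|^2+\tfrac\eta2(1-3L\eta)\|g_t+\xi_t\|^2,
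$$

and the last term is nonnegative. Finally, (10) gives

$$
V^\star\ge F(x^t+\eta g_t,\Gamma^t)\ge F_t+\eta\big(1-\tfrac{L\eta}2\big)\|g_t\|^2\ge\Psi_t .\qquad∎
$$

**Proof of (i).** Take $\xi_t=0$ and sum (12). This gives $\frac\eta2\sum_t\|g_t\|^2\le V^\star-\Psi_0\le\Delta$.

**Proof of (ii).** Sum the second inequality of Lemma B.1 and use (11):

$$
R_T+\tfrac12\sum_{t<T}R_t\le R_0+\tfrac\eta2\|g_T\|^2+L\eta^2\sum_{t<T}\|g_t\|^2 .
$$

By (i), $g_T\to0$. Hence $\sum_tR_t\le2R_0+4L\eta\Delta\le2R_0+\frac43\Delta$.

**Proof of (iii).** Fix $t$. Let $\Gamma^*$ be the self-consistent assignment at $x^t$, and put $d_{nk}=\gamma^t_{nk}-\gamma^*_{nk}$. We claim that

$$
Z_t:=\|\nabla_\Theta V(x^t)-\nabla_\Theta\mathcal L^t\|^2=\sum_k\Big\|\frac1N\sum_nd_{nk}\nabla f_n(\theta_k^t)\Big\|^2\le\frac\kappa2R_t. \tag{13}
$$

*Case (a).* Each row $d_n$ sums to zero, so $2\|d_n\|_2^2\le\|d_n\|_1^2$. Pinsker's inequality and (4) give $\frac1N\sum_n\|d_n\|_1^2\le R_t$. By Cauchy–Schwarz,

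$$
Z_t\le\frac{\sigma^2}N\sum_{n,k}d_{nk}^2\le\frac{\sigma^2}2R_t .
$$

*Case (b).* A nonnegative $L$-smooth function satisfies $\|\nabla f_n\|^2\le2Lf_n$. Write $\mathbf f=(f_n(\theta_k^t))_{nk}$. The definition of $F$ and the nonnegativity of KL divergence give, for every $\Gamma$,

$$
\langle\Gamma,\mathbf f\rangle\le H_Y-F(x^t,\Gamma).
$$

The same inequality at arbitrary $x$ shows that $V^\star\le H_Y$, so $\Delta\le\ell$. By (12) and (i),

$$
F(x^t,\Gamma^*)\ge F_t\ge F_0-\tfrac\eta2\|g_t\|^2\ge F_0-\Delta\ge H_Y-2\ell .
$$

Thus $\langle\Gamma^t+\Gamma^*,\mathbf f\rangle\le4\ell$. Since $(p-q)\ln(p/q)\ge2(p-q)^2/(p+q)$ for $p,q>0$, Cauchy–Schwarz and (4) yield

$$
Z_t\le\Big(\frac1N\sum_{n,k}\frac{d_{nk}^2}{\gamma^t_{nk}+\gamma^*_{nk}}\Big)\cdot2L\langle\Gamma^t+\Gamma^*,\mathbf f\rangle\le\frac{R_t}2\cdot8L\ell .
$$

This proves (13). Summing $\|\nabla_\Theta V(x^t)\|^2\le\frac32\|\nabla_\Theta\mathcal L^t\|^2+3Z_t$ and applying (i) and (ii) proves (iii). ∎

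## Appendix C. Proof of Theorem 4.5

Regard $\xi_t$ as having zero $z$-component. Append one exact step at time $T$, which does not change $g_0,\dots,g_T$. Summing (12) gives

$$
\sum_{t\le T}\|g_t\|^2\le\frac{2\Delta}\eta+2\Xi_T,
$$

which implies the first bound. For the second, note that $L\eta^2\|g_t+\xi_t\|^2\le\frac{2\eta}3(\|g_t\|^2+\|\xi_t\|^2)$. Lemma B.1 and (11) then give

$$
\tfrac12\sum_{t<T}R_t\le R_0+\tfrac{2\eta}3\sum_{t\le T}\|g_t\|^2+\tfrac{7\eta}6\Xi_T\le R_0+\tfrac43\Delta+\tfrac52\eta\,\Xi_T .\qquad∎
$$

## Appendix D. Proof of Theorem 3.2

We reduce the algorithm to a recursion in which the log-odds of the assignments alternate between two slowly moving branches. We then design closed curves for the two branches and interpolate losses through them.

Auxiliary notation is local to this appendix. Let $\varsigma(u)=1/(1+e^{-u})$ and $\varphi=\varsigma-\frac12$, applied coordinatewise. The symbol $\oint$ denotes integration over $\tau\in[0,2\pi]$.

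### D.1 Reduction by Symmetry

Let $s:\mathbb R^2\to\mathbb R^3$ be smooth and odd, and let $U:\mathbb R^2\to\mathbb R$ be smooth and even. Take six samples with distinct labels $(j,\pm)$, $j=1,2,3$, and losses

$$
f_{j,\pm}=c_0+\tfrac13U\mp\tfrac12s_j .
$$

Suppose that

$$
\Theta^t=(\vartheta_t,-\vartheta_t),\qquad\omega^t=(\tfrac12,\tfrac12),\qquad
C^t_{(j,\pm),1}=C^t_{(j,\mp),2}=\tfrac13\varsigma(\pm u_{t,j}).
$$

The default initialization has this form with $u_0=0$. The posterior log-odds of cluster 1 for sample $(j,\pm)$ are $\pm(s_j(\vartheta_t)-u_{t,j})$. Hence $\bar\gamma^t=(\frac12,\frac12)$, and the gradients of the two models are opposite. The form is therefore preserved, and (2)–(3) become

$$
u_{t+1}=s(\vartheta_t)-u_t,\qquad
\vartheta_{t+1}=\vartheta_t+\frac\eta6\big(\mathrm Ds(\vartheta_t)^\top\varphi(u_{t+1})-\nabla U(\vartheta_t)\big), \tag{14}
$$

where $\mathrm Ds$ is the Jacobian. The choice $u=s(\vartheta)/2$ is self-consistent. By Lemma 3.1, at these states,

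$$
\nabla_{\theta_1}V=\tfrac16\big(\mathrm Ds(\vartheta)^\top\varphi(s(\vartheta)/2)-\nabla U(\vartheta)\big). \tag{15}
$$

### D.2 The Two Branches

**Lemma D.1.** *There are smooth $2\pi$-periodic curves $\alpha,\beta:\mathbb R\to\mathbb R^3$ with $\beta(0)=0$ and the following properties. Put*

$$
\psi=\varphi(\alpha)-\varphi(\beta),\quad
\mu=\psi\cdot(\beta'-\alpha'),\quad
\nu=\psi\cdot(\alpha'+\beta'),\quad
\bar\mu=\frac1{2\pi}\oint\mu .
$$

*Then $\mu>0$ and $\bar\mu\mu>\nu^2$ everywhere, and*

$$
I:=\oint\varphi\Big(\frac{\alpha+\beta}2\Big)\cdot(\beta'-\alpha')\ne0 .
$$

*Proof.* Let

$$
\alpha_0=(\ln3,\ln3,0),\quad a=(1,-1,1),\quad b=(-1,1,\tfrac74),\quad e=(2,2,0).
$$

Then $\varphi(\alpha_0)=(\frac14,\frac14,0)$ is orthogonal to $a$ and $b$, and $\varphi(\alpha_0)\cdot e=1$. With $\Lambda=\operatorname{diag}\varphi'(\alpha_0)=\operatorname{diag}(\frac3{16},\frac3{16},\frac14)$, we have

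$$
a\cdot\Lambda b=\tfrac1{16},\qquad\tfrac14\,a\cdot b=-\tfrac1{16}.
$$

For periodic scalar functions $\rho_1,\rho_2$ to be chosen, set

$$
\alpha=\alpha_0+\varepsilon a\cos\tau+\varepsilon^2\rho_1e,\qquad
\beta=\varepsilon b\sin\tau+\varepsilon^2\rho_2e .
$$

Then $\psi=\varphi(\alpha_0)+\varepsilon(\Lambda a\cos\tau-\frac14b\sin\tau)+O(\varepsilon^2)$. Uniformly in $\tau$,

$$
\begin{aligned}
\psi\cdot\alpha'&=\varepsilon^2\big(\rho_1'-(a\cdot\Lambda a)\sin\tau\cos\tau-\tfrac1{16}\sin^2\tau\big)+O(\varepsilon^3),\\
\psi\cdot\beta'&=\varepsilon^2\big(\rho_2'-\tfrac14\|b\|^2\sin\tau\cos\tau+\tfrac1{16}\cos^2\tau\big)+O(\varepsilon^3).
\end{aligned}
$$

Choose $\rho_1,\rho_2$, vanishing at $0$, so that the two brackets equal their means, $-\frac1{32}$ and $\frac1{32}$. Then $\mu=\varepsilon^2/16+O(\varepsilon^3)$ and $\nu=O(\varepsilon^3)$.

Next expand the integrand of $I$ about $\alpha_0/2$. The term $\varphi(\alpha_0/2)\cdot(\beta'-\alpha')$ integrates to zero. Since $\varphi'(\frac12\ln3)=\sqrt3-\frac32$,

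$$
I=\pi\varepsilon^2\,a\cdot\operatorname{diag}\big(\varphi'(\alpha_0/2)\big)b+O(\varepsilon^3)
=\pi\varepsilon^2\big(\tfrac{55}{16}-2\sqrt3\big)+O(\varepsilon^3).
$$

All claims hold for a sufficiently small $\varepsilon>0$. ∎

We fix these curves, so every constant that depends only on them is absolute.

### D.3 Losses Along a Circle

Let $\mathbf n=(\cos\tau,\sin\tau)$ and $\zeta=\zeta_0+\sqrt{\bar\mu}\,\mathbf n$, where $\|\zeta_0\|=3\sqrt{\bar\mu}$. Define

$$
p=\frac\nu{\bar\mu}\zeta'+\sqrt{\mu-\frac{\nu^2}{\bar\mu}}\;\mathbf n,\qquad
v_\alpha=\frac{\zeta'-p}2,\qquad v_\beta=\frac{\zeta'+p}2 .
$$

Then $\|\zeta'\|^2=\bar\mu$, $\|p\|^2=\mu$ and $p\cdot\zeta'=\nu$. Since $p\cdot\mathbf n>0$, the vectors $v_\alpha,v_\beta$ form a basis of $\mathbb R^2$ for every $\tau$.

Define the smooth $3\times2$ matrix function $J$ by $Jv_\alpha=\alpha'$ and $Jv_\beta=\beta'$. The vectors $J^\top\psi$ and $p$ have the same inner products with $\zeta'$ and with $p$, so they are equal. We may therefore define

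$$
m:=J^\top\varphi(\alpha)-v_\beta=J^\top\varphi(\beta)-v_\alpha. \tag{16}
$$

Because $v_\alpha\cdot v_\beta=(\bar\mu-\mu)/4$,

$$
m\cdot v_\alpha=\varphi(\alpha)\cdot\alpha'+\frac{\mu-\bar\mu}4,\qquad
m\cdot v_\beta=\varphi(\beta)\cdot\beta'+\frac{\mu-\bar\mu}4 .
$$

The terms $\varphi(\alpha)\cdot\alpha'$ and $\varphi(\beta)\cdot\beta'$ are derivatives of periodic functions. So both expressions integrate to zero, and $\oint m\cdot\zeta'=\oint m\cdot p=0$.

It follows that

$$
s_0(\zeta+r\mathbf n)=\alpha+\beta+rJ\mathbf n,\qquad
U_0(\zeta+r\mathbf n)=\int_0^\tau m\cdot\zeta'+r\,m\cdot\mathbf n
$$

are well defined and smooth on the annulus $|r|<\sqrt{\bar\mu}/2$. Multiply them by a smooth cutoff supported in this annulus and equal to one near the circle. Along the circle,

$$
s_0=\alpha+\beta,\qquad\mathrm Ds_0=J,\qquad\nabla U_0=m .
$$

Finally, the field $G=J^\top\varphi((\alpha+\beta)/2)-m$ satisfies $\oint G\cdot p=I\ne0$. Hence $\oint\|G\|^2>0$.

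### D.4 An Exact Cycle

For a large integer $q$, let $h=\pi/q$ and $\tau_t=th$. Define the $2q$-periodic sequence

$$
(u_t,\vartheta_t)=
\begin{cases}
(\beta,\ \zeta+hv_\alpha)(\tau_t),&t\text{ even},\\
(\alpha,\ \zeta+hv_\beta)(\tau_t),&t\text{ odd}.
\end{cases}
$$

Note that $u_0=0$. For even $t$, Taylor expansion at $\tau_t$ gives

$$
\vartheta_{t+1}-\vartheta_t=2hv_\beta+O(h^2),\qquad
u_t+u_{t+1}=\alpha+\beta+h\alpha'+O(h^2)=s_0(\vartheta_t)+O(h^2).
$$

For odd $t$, the same holds with $\alpha$ and $\beta$ exchanged. Together with (16), this shows that, uniformly in $t$,

$$
\begin{aligned}
r_t&:=u_t+u_{t+1}-s_0(\vartheta_t)=O(h^2),\\
\tilde r_t&:=\mathrm Ds_0(\vartheta_t)^\top\varphi(u_{t+1})-\nabla U_0(\vartheta_t)-\frac{\vartheta_{t+1}-\vartheta_t}{2h}=O(h).
\end{aligned}
$$

For small $h$, the points $\vartheta_0,\dots,\vartheta_{2q-1}$ are at least $c_1h$ apart, for an absolute $c_1>0$:

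- Points of equal parity lie on a $C^1$-small perturbation of the embedded circle, at parameters at least $2h$ apart.
- Points of opposite parity lie on opposite sides of the circle, at signed distances $\mp\frac h2\,p\cdot\mathbf n+O(h^2)$.

Take a smooth bump $\chi$ that equals one near $0$ and is supported in the ball of radius $c_1/3$. Put $\chi_t(\vartheta)=\chi((\vartheta-\vartheta_t)/h)$ and

$$
s=s_0+\sum_{t=0}^{2q-1}r_t\chi_t,\qquad
U=U_0+\sum_{t=0}^{2q-1}\big(\tilde r_t\cdot(\vartheta-\vartheta_t)\big)\chi_t .
$$

For small $h$, these functions are supported in the annulus, which is disjoint from its reflection in the origin. Extend them to the reflected annulus so that $s$ is odd and $U$ is even.

The bumps have disjoint supports, and each correction has second derivatives of size $O(1)$. So $s$ and $U$ have $C^2$ norms bounded independently of $h$. At the prescribed points,

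$$
s(\vartheta_t)=u_t+u_{t+1},\qquad
\mathrm Ds(\vartheta_t)=\mathrm Ds_0(\vartheta_t),\qquad
\nabla U(\vartheta_t)=\nabla U_0(\vartheta_t)+\tilde r_t .
$$

Thus the sequence solves (14) exactly, with step size $12h$.

The gradient $\nabla_{\theta_1}\mathcal L^t=(\vartheta_{t+1}-\vartheta_t)/(12h)$ equals $v_\beta/6+O(h)$ or $v_\alpha/6+O(h)$, so it is bounded away from zero. By (15), $\nabla_{\theta_1}V=G(\tau_t)/6+O(h)$. Its mean square over a period therefore tends to $\frac1{72\pi}\oint\|G\|^2>0$ as $h\to0$.

Consequently there are absolute constants $q_0,c_0,c',c_2,c_3>0$ such that, for all integers $q\ge q_0$:

- both quantities in Theorem 3.2 are at least $c_2$;
- the losses take values in $(0,c']$, are $c_3$-smooth, and satisfy $\|\nabla f_n\|^2\le c_3$.

### D.5 Rescaling

Given $L,\sigma,\eta$, take $q_0$ to be an integer and choose the least integer $q\ge q_0$ for which

$$
\lambda^2:=\frac{12\pi}{q\eta}\le\frac{\min\{L,\sigma^2\}}{c_3}.
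$$

Replace each loss $f_n(\theta)$ by $f_n(\lambda\theta)$. The new losses are $L$-smooth, and their gradients have norm at most $\sigma$. Since $\eta\lambda^2=12h$, the sequence $\Theta^t/\lambda$ is an orbit for step size $\eta$, and all squared gradients are multiplied by $\lambda^2$.

If $q=q_0$, then $\lambda^2=12\pi/(q_0\eta)$. Otherwise, minimality of $q$ gives $\lambda^2\ge\min\{L,\sigma^2\}/(2c_3)$. In both cases, $c_2\lambda^2\ge c\min\{L,\sigma^2,1/\eta\}$ for an absolute $c>0$. ∎
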